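\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}
\title{A Time-Parallel Quantile Estimator for Max-Norm and Monotone $\ell_1$ Nonexpansive Simulations of Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Independent replications cannot shorten the warm-up of a steady-state simulation. We show that, for the two standard monotone forms of discrete-event dynamics, a single long run can itself be computed in parallel. The state has a fixed dimension, and each transition is a black box that can be re-evaluated at any state. The transitions are either all nonexpansive in the maximum norm, or all monotone and nonexpansive in $\ell_1$. For polynomially bounded data, $N$ steps are then computed to inverse-polynomial accuracy in polylogarithmic parallel time and $N\operatorname{polylog}N$ work. No linearity, smoothness, contraction or mixing is needed. Under geometric moment contraction with relaxation time $\tau$, and for a Lipschitz output with bounded density, $R$ processors with a deadline $L\ge\operatorname{polylog}(RL)$ estimate a steady-state quantile with error $\sqrt{\tau/(RL)}$ on the probability scale, up to logarithms. The deadline may be far shorter than $\tau$. In the maximum norm, deterministic algorithms cannot avoid an exponential dependence on the dimension.
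\end{abstract}

\section{Introduction}

A steady-state quantile must often be estimated before a deadline, on a machine with many processors \cite{nelson}. Zhang, Wang and Xie \cite{zwx} let each of $R$ processors generate $L$ outputs and take the sample quantile of the pooled data. For stationary, geometrically $\phi$-mixing runs with $R=o(L)$, they obtain a normal limit with variance of order $1/(RL)$. They regard the run-length as the main obstacle, because each output depends on the previous one. They leave open the choice between one replication and many once warm-up is counted, and the use of Wu's contraction condition \cite{wu} in place of mixing.

Warm-up limits what replication can achieve, since every replication pays for it again \cite{gh}. If the deadline is shorter than the relaxation time, the pooled estimator can be wrong for every $R$. The alternative is to let all processors work on different parts of one run.

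Such time-parallel simulation is known in several special cases. Parallel prefix methods handle recursions whose compositions have a short closed form, such as the single-server queue and max-plus linear networks \cite{glm,bc}. Time-segmentation methods guess intermediate states and correct them, and they are fast when runs from different states merge quickly \cite{ll,ao}. Parallel Newton methods are fast for differentiable dynamics with a negative Lyapunov exponent, with guarantees that deteriorate as the exponent approaches zero \cite{gonzalez}. The closest general method is that of Nievergelt \cite{nievergelt}, which tabulates the transitions on a grid. Because the errors of $N$ steps add up, its direct use in dimension $d$ takes about $N^d$ grid points per step. We know of no published method with nearly linear work and polylogarithmic time for general nonsmooth, slowly mixing queueing recursions.

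We use only the order structure of discrete-event systems \cite{gy}. A recursion for event times is typically monotone and commutes with a common shift of all times, so it is nonexpansive in the maximum norm. A recursion for queue contents is often monotone and conserves or loses additional work, so it is nonexpansive in $\ell_1$ \cite{ct}. These maps need not be nonexpansive in any Euclidean norm. The distinction matters for algorithms: even for a single max-norm contraction, a fixed-point method with polynomially many queries was found only recently \cite{cly}. Our contributions are the following.
\begin{itemize}
\item In fixed dimension, we compute a black-box trajectory with nearly linear work in polylogarithmic time, when the maps are max-norm nonexpansive or are monotone and $\ell_1$ nonexpansive. The bounds are logarithmic in the accuracy and the size of the data, and they do not involve a mixing rate (Theorem~\ref{thm:main}).
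\item Under Wu's condition and a density bound, we obtain a quantile estimator whose error bound depends on $R$ and $L$ only through $RL$, once $L$ exceeds a power of $\log(RL)$ (Theorem~\ref{thm:stat}).
\item We show that, in the maximum norm, a deterministic black-box algorithm with polynomial work has no speed-up once the dimension is a large multiple of $\log N$ (Theorem~\ref{thm:lower}).
\end{itemize}

\section{A time-parallel quantile estimator}

The simulation is a recursion in $\R^d$,
\begin{equation}\label{eq:rec}
X_0=x_0,\qquad X_t=\varphi_t(X_{t-1}),\qquad t=1,\dots,N,
\end{equation}
with real outputs $Y(X_t)$. The map $\varphi_t:\R^d\to\R^d$ includes the random inputs of step $t$. A \emph{call} evaluates one $\varphi_t$ at a point of our choice, and all calls with the same $t$ use the same random inputs. A \emph{round} is a set of calls whose arguments depend only on the answers of earlier rounds. Running time refers to synchronous processors with shared memory. A call, an evaluation of $Y$, and an arithmetic operation or comparison on reals each take unit time.

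Superscripts denote coordinates. For a vector $v$, we write $\max v$, $\min v$ and $\Sigma v$ for the largest coordinate, the smallest coordinate and the sum, and we put $\osc v=\max v-\min v$. Inequalities, $\wedge$, $\vee$ and positive parts are coordinatewise. Adding a scalar to a vector adds it to every coordinate. A map $f$ is \emph{monotone} if $u\le v$ implies $f(u)\le f(v)$, and \emph{nonexpansive} if it is $1$-Lipschitz.

Our estimator is computed from points $\hat X_t$ with $\|\hat X_t-X_t\|\le N^{-2}$ for all $t$. For $0<\alpha<1$, the \emph{time-parallel quantile estimator} is
\begin{equation}\label{eq:est}
\hat\xi_\alpha=\text{the $\lceil N\alpha\rceil$-th smallest of }Y(\hat X_1),\dots,Y(\hat X_N).
\end{equation}
Computing the points requires only the first of the following assumptions.

\begin{assumption}\label{a1}
Numbers $\Lambda_t>0$ are given, and one of the following holds.
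(a) Every $\varphi_t$ is $\Lambda_t$-Lipschitz in the maximum norm.
(b) Every $\varphi_t$ is monotone and $\Lambda_t$-Lipschitz in the $\ell_1$ norm.
The corresponding norm is denoted by $\|\cdot\|$.
\end{assumption}

\begin{assumption}\label{a2}
The pairs $(\varphi_t,\Lambda_t)$ are i.i.d., and $\mathrm E\Lambda_1^p\le1$ for some $p>0$.
\end{assumption}

\begin{assumption}\label{a3}
There is a stationary sequence $X_t^*=\varphi_t(X^*_{t-1})$, with $X_0^*$ independent of the maps, such that $\mathrm E\|X_t-X_t^*\|\le Ke^{-t/\tau}$ for all $t\ge0$. Here $K\ge2$ and $\tau\ge1$.
\end{assumption}

\begin{assumption}\label{a4}
The function $Y$ is $1$-Lipschitz, and the distribution function $F$ of $Y(X_0^*)$ has a density bounded by $K$.
\end{assumption}

In the queueing examples of Section~\ref{sec:ex}, $\Lambda_t=1$. Assumption~\ref{a2} also admits maps that occasionally expand, as in \cite{df}. Assumption~\ref{a3} is a first-moment form of the geometric moment contraction in \cite{wu}. The algorithm knows neither $K$ nor $\tau$.

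\section{The running time and accuracy of the estimator}

We first bound the cost of computing the trajectory and then bound the statistical error. Constants $C_d$, $c_d$ and those in $O(\cdot)$ depend only on $d$.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{a1} holds. For $N\ge2$ and $\varepsilon>0$, put $J=\lceil\log_2N\rceil$ and
\[
D=\sum_{t=1}^N\|\varphi_t(x_0)-x_0\|,\qquad
G=\max_{0\le s\le t\le N}\sum_{i=s+1}^t\log\Lambda_i,\qquad
H=1+G+\log(1+D/\varepsilon).
\]
A deterministic algorithm returns points with $\max_t\|\hat X_t-X_t\|\le\varepsilon$. It uses at most $C_dHJ^{4d}$ rounds and calls each $\varphi_t$ at most $C_dHJ^{22d^2}$ times. On $R$ processors, its running time, including all arithmetic, is at most $C_dH(1+N/R)J^{c_d}$. For nonexpansive maps one can take $G=0$.
\end{theorem}

The idea is to look at the segment that joins the true state to its estimate. If a stretch of time shortens this segment, the shortening absorbs the new errors. Otherwise the segment carries an almost conserved quantity. This quantity lets us compute a trajectory through the segment from problems of lower dimension. That trajectory lies between the state and the estimate, and it keeps them from drifting apart.

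The induction on the dimension passes through four classes of maps on $\R^d$.
\begin{center}
\begin{tabular}{llll}
\toprule
Class & Maps & Space $E$ and norm & Set $B\subset E$\\
\midrule
$\cM_d$ & max-norm nonexpansive & $\R^d$, $\ell_\infty$ & $[-1,1]^d$\\
$\cT_d$ & monotone, $f(u+c)=f(u)+c$ for $c\in\R$ & $\R^d$ modulo constants, $\osc$ & $\osc u\le1$\\
$\cS_d$ & monotone, $\ell_1$ nonexpansive & $\R^d$, $\ell_1$ & $[-1,1]^d$\\
$\cC_d$ & monotone, $\Sigma f(u)=\Sigma u$ & $\{\Sigma u=0\}$, $\ell_1$ & $|u^i|\le1$ for $i<d$\\
\bottomrule
\end{tabular}
\end{center}
We use two observations of Crandall and Tartar \cite{ct}:
\begin{equation}\label{eq:ct}
\max(f(u)-f(v))\le\max(u-v)\ \text{ in }\cT_d,\qquad
\|(f(u)-f(v))^+\|_1\le\|(u-v)^+\|_1\ \text{ in }\cS_d,\ \cC_d .
\end{equation}
The first follows from $u\le v+\max(u-v)$, and the second from $(f(u)-f(v))^+\le f(u)-f(u\wedge v)$. Thus $\cT_d\subset\cM_d$, $\cC_d\subset\cS_d$, and each class acts nonexpansively on its space $E$. For $\cT_d$, we represent a point of $E$ by the vector with $\min u=0$.

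Each $B$ is compact and convex and contains the unit ball of $E$. Each class contains a map $\Pi$ that retracts $E$ onto $B$. For $\cM_d$ and $\cS_d$, it clips every coordinate to $[-1,1]$. For $\cT_d$, it is $u\mapsto u\vee(\max u-1)$. For $\cC_d$, it clips the first $d-1$ coordinates and adds the signed amounts removed to the last one.

The appendix constructs a \emph{refinement procedure} for each class. Its input consists of
\begin{itemize}
\item maps $f_1,\dots,f_n$ of the class that send $E$ into $B$, where $n\le N$, and $\min f_t(0)=0$ in the case of $\cT_d$;
\item points $a_0,x_0,b_0\in B$, whose trajectories under these maps are denoted by $a_t,x_t,b_t$;
\item paths $\hat a,\hat x,\hat b$ that stay within a given distance $\rho\in(0,1]$ of these trajectories.
\end{itemize}
It returns a path $z$ and a number $\beta\in[0,\infty]$. Put $s=\|a_0-x_0\|+\|x_0-b_0\|-\|a_n-b_n\|$. The output has two properties.
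\begin{itemize}
\item[(R1)] Always $\max_t\|z_t-x_t\|\le\beta$.
\item[(R2)] If $\|a_0-x_0\|\ge20d\rho$, $\|b_0-x_0\|\ge20d\rho$ and $s\le\rho$, then $\beta\le2s+\rho/8$.
\end{itemize}
The procedure makes $O(1)$ direct calls per map in $O(1)$ rounds. It also solves $O(1)$ auxiliary recursions with $D=O(N^2)$ to accuracy $\rho/(200dN)$. A call to the $t$-th auxiliary map costs one call to $f_t$. The auxiliary recursions belong to earlier classes in the relevant one of the two lists
\begin{equation}\label{eq:lists}
\cM_0,\ \cT_1,\ \cM_1,\ \dots,\ \cT_d,\ \cM_d
\qquad\text{and}\qquad
\cS_0,\ \cC_1,\ \cS_1,\ \dots,\ \cC_d,\ \cS_d .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: reduction to halving the error.}
Pad with identity maps so that $N=2^J$. Let $\sigma_0=1$ and $\sigma_t=\max(1,\Lambda_t\sigma_{t-1})$. These numbers lie in $[1,e^G]$ and are computed by parallel prefix. The maps
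\[
u\mapsto\big(\varphi_t(x_0+\sigma_{t-1}u)-x_0\big)/\sigma_t
\]
belong to $\cM_d$ or $\cS_d$, and their value of $D$ is no larger than before. It suffices to compute their trajectory from $0$ to accuracy $\varepsilon e^{-G}$.

We construct a solver for every class by induction along \eqref{eq:lists}. Dimension zero is trivial, and for $\cC_d$ we consider only initial states in $E$.

It is enough to approximate the trajectory in $E$. This needs an argument only for $\cT_d$, where we want accuracy in the maximum norm. There, write $X_t=X_t^\circ+c_t$, with the first coordinate of $X_t^\circ$ equal to zero. Then $c_t=c_{t-1}+\varphi_t(X^\circ_{t-1})^1$. Accuracy $\varepsilon/(N+1)$ in $E$, one more round and a prefix sum therefore give accuracy $\varepsilon$ in $\R^d$.

Nonexpansiveness gives $\|X_t-x_0\|\le D$ for all $t$. Suppose that we know points $m_t$ with $m_0=x_0$ and $\|X_t-m_t\|\le r$. Define
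\[
f_t(u)=\Pi\big((\varphi_t(m_{t-1}+ru)-m_t)/r\big).
\]
For $\cT_d$, also subtract the constant $\min f_t(0)$. These maps belong to the class and send $E$ into $B$. Their trajectory from $0$ in $E$ is $(X_t-m_t)/r$. If we compute it to accuracy $1/2$, we have halved $r$. We call this a \emph{stage}. In total $O(H)$ stages suffice, and Steps 2 and 3 describe one of them.

Set
\[
\gamma=\frac1{32000\,dJ^2},\quad \rho=4\gamma,\quad \delta=\frac\gamma{32J},\quad \mu=81d\gamma,\quad
h_j=(j+1)\mu,\quad \kappa_j=\frac\gamma4-4j\delta .
\]
Then $\gamma/8\le\kappa_j\le\gamma/4$ for $0\le j\le J$. Take a grid $\cN\subset B$ of size $O(\delta^{-d})$, with a rounding map $[\cdot]:B\to\cN$ such that $\|[u]-u\|\le\delta$ and $[0]=0$.

A \emph{window of level $j$} is a time interval $I=[k2^j,(k+1)2^j]\subset[0,N]$. Let $\Phi_I$ be the composition of its $2^j$ maps. For $j\ge1$, let $I_1$ and $I_2$ be its two halves. We process the levels in increasing order and the windows of one level in parallel.

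\smallskip
\emph{Step 2: guides.}
A \emph{guide} for $q\in\cN$ on $I$ is a path on $I$ that stays within $\gamma$ of the trajectory started from $q$ at the beginning of $I$. At level $0$, one round gives an exact guide for every grid point.

At a higher level, suppose that $q$ has a guide on $I_1$ ending at $z$. Suppose also that some $q'\in\cN$ with $\|q'-z\|\le\gamma+\delta$ has a guide on $I_2$. Joining the two guides gives a \emph{rough path} for $q$. Since $\|q'-\Phi_{I_1}q\|\le2\gamma+\delta$, its error is at most $3\gamma+\delta\le\rho$.

Run the refinement procedure on every triple $(q_-,q,q_+)$ of grid points that have rough paths. If some triple with middle point $q$ returns $\beta\le\gamma$, store its output for $q$ on $I$. By (R1), every stored path is a guide.

Call $q\in B$ \emph{$(h,\kappa)$-taut} on $I$ if there are $u_\pm\in B$ with
\[
\|u_\pm-q\|\le h\qquad\text{and}\qquad\|\Phi_Iu_+-\Phi_Iu_-\|\ge2h-\kappa .
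\]
For this it suffices to have points $u_\pm\in B$ and numbers $\ell_\pm\ge h$ with
\begin{equation}\label{eq:shrink}
\|u_\pm-q\|\le\ell_\pm\qquad\text{and}\qquad \|\Phi_Iu_+-\Phi_Iu_-\|\ge\ell_++\ell_--\kappa .
\end{equation}
Indeed, replacing $u_\pm$ by $q+(h/\ell_\pm)(u_\pm-q)$ moves it by at most $\ell_\pm-h$.

We claim that every grid point that is $(h_j,\kappa_j)$-taut on a window of level $j$ receives a guide. This holds at level $0$. Let $j\ge1$, and let $q$ be such a point, with witnesses $u_\pm$. Put $q_\pm=[q+(\mu/h_j)(u_\pm-q)]$. Then
\begin{equation}\label{eq:q}
\|q_\pm-q\|\le\mu+\delta,\qquad \|q_\pm-u_\pm\|\le h_{j-1}+\delta,\qquad \|q_\pm-u_\mp\|\le h_j+\mu+\delta .
\end{equation}
We also have $\|\Phi_{I_1}u_+-\Phi_{I_1}u_-\|\ge\|\Phi_Iu_+-\Phi_Iu_-\|\ge2h_j-\kappa_j$. By \eqref{eq:shrink}, each $v\in\{q_-,q,q_+\}$ is $(h_{j-1},\kappa_j+2\delta)$-taut on $I_1$. With the witnesses $\Phi_{I_1}u_\pm$, the point $[\Phi_{I_1}v]$ is $(h_{j-1},\kappa_j+4\delta)$-taut on $I_2$. Since $\kappa_j+4\delta=\kappa_{j-1}$, both points have guides by induction. Hence $v$ has a rough path.

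By \eqref{eq:q}, $\|\Phi_Iq_+-\Phi_Iq_-\|\ge2\mu-\kappa_j-2\delta$. The triple therefore has
\[
s\le\kappa_j+4\delta\le\gamma/4\qquad\text{and}\qquad\|q_\pm-q\|\ge\mu-\kappa_j-3\delta\ge20d\rho .
\]
Now (R2) gives $\beta\le\gamma$, which proves the claim.

\smallskip
\emph{Step 3: errors do not accumulate.}
Let $\cR_I$ be the set of pairs $(v,v')\in\cN^2$ with the following two properties. First,
\begin{equation}\label{eq:test}
\|v'-z\|\le\|v-q\|+\gamma+2\delta
\end{equation}
whenever $q$ has a stored guide on $I$ that ends at $z$. Second, if the level is positive, there is $v''$ with $(v,v'')\in\cR_{I_1}$ and $(v'',v')\in\cR_{I_2}$. Nonexpansiveness and induction on the level show that
\begin{equation}\label{eq:sound}
([u],[\Phi_Iu])\in\cR_I\qquad\text{for all }u\in B .
\end{equation}
Put $h=h_J$, $\eta=3\gamma$ and $w_j=j(96h+\eta)$. We claim that, at level $j$,
\begin{equation}\label{eq:inv}
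\|\Phi_Iu-v'\|\le\max(\|u-v\|,w_j)+\eta\qquad\text{for all }u\in B\text{ and }(v,v')\in\cR_I .
\end{equation}
At level $0$, this follows from \eqref{eq:test} with $q=v$. For $j\ge1$, applying the claim to the two halves gives
\begin{equation}\label{eq:weak}
\|\Phi_Iu-v'\|\le\max(\|u-v\|,w_{j-1})+2\eta\qquad\text{for all }u\in B .
\end{equation}
This implies \eqref{eq:inv} if $\|u-v\|\le w_{j-1}+96h$. Otherwise, for $0\le i\le48$, let $u_i$ be the point of the segment from $u$ to $v$ at distance $2hi$ from $u$. There are two cases.

Suppose that $\|\Phi_Iu_i-\Phi_Iu_{i-1}\|\le2h-\gamma/16$ for all $i$. Then \eqref{eq:weak}, applied to $u_{48}$, gives
\[
\|\Phi_Iu-v'\|\le(96h-3\gamma)+(\|u-v\|-96h+2\eta)=\|u-v\|+\eta .
\]

Suppose instead that the inequality fails for some $i$, and let $q=[(u_{i-1}+u_i)/2]$. Since $\gamma/16+2\delta\le\kappa_j$, \eqref{eq:shrink} shows that $q$ is $(h_j,\kappa_j)$-taut on $I$. By Step 2 it has a guide, which ends at some point $z$. Then \eqref{eq:test} gives
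\[
\|\Phi_Iu-v'\|\le\|\Phi_Iu-z\|+\|z-v'\|\le\|u-q\|+\|q-v\|+2\gamma+2\delta\le\|u-v\|+2\gamma+4\delta .
\]
As $2\gamma+4\delta\le\eta$, this proves \eqref{eq:inv}.

Let $v_0=0$. By \eqref{eq:sound}, we can choose $v_N$ with $(v_0,v_N)\in\cR_{[0,N]}$. Going down through the levels, choose points $v_t$ so that the two endpoint values of every window $I$ form a pair in $\cR_I$. Each interval $[0,t]$ is a union of at most $J$ consecutive windows. By \eqref{eq:inv}, the error of $v_t$ is at most
\[
w_J+J\eta=J\big(96\cdot81\,d(J+1)+6\big)\gamma\le\tfrac12 .
\]
This completes the stage.

\smallskip
\emph{Step 4: cost.}
Number the classes of a list in \eqref{eq:lists} by $i=0,\dots,2d$. Let $A_i$ bound the rounds, and $Q_i$ the calls per map, of one stage for the classes up to number $i$. Each auxiliary recursion needs $O(J)$ stages. Each map lies in one window per level, and each window runs at most $|\cN|^3=O(J^{9d})$ refinements in parallel. Hence $A_0=Q_0=0$ and
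\[
A_i=O\big(J(1+JA_{i-1})\big),\qquad Q_i=O\big(J^{9d+1}(1+JQ_{i-1})\big).
\]
It follows that $A_{2d}=O(J^{4d})$ and $Q_{2d}=O(J^{22d^2})$.

The other operations are prefix sums, maxima and copies along paths, operations on tables of size $J^{O(1)}$ for each window, and the clipping in Lemma~\ref{lem:M}. The clipping compares an answer with the $J^{O(1)}$ earlier answers for the same auxiliary map. A stage therefore has work $NJ^{O(1)}$ and depth $J^{O(1)}$, up to constant factors. Dividing each parallel step among the $R$ processors, as in \cite{brent}, gives the time bound.
\end{proof}

Under Assumption~\ref{a4}, the estimator \eqref{eq:est} differs by at most $N^{-2}$ from the sample quantile of one sequential run. A Bahadur representation or a central limit theorem for that run, such as those in \cite{wu}, therefore transfers to it. The next result is a finite-sample bound, in which $\tau$ may grow with $R$ and $L$.

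\begin{theorem}\label{thm:stat}
Suppose that Assumptions~\ref{a1}--\ref{a4} hold. There are constants $C$ and $c$, depending only on $d$ and $p$, with the following property. Let $RL\ge3$ and $L\ge C\log^c(RL)$, and suppose that $N=\lfloor RL/(C\log^c(RL))\rfloor$ is at least $K$. Then $R$ processors compute $\hat\xi_\alpha$ by time $L$ with probability at least $1-2/N$, and
\begin{equation}\label{eq:stat}
\mathrm P\big\{|F(\hat\xi_\alpha)-\alpha|>u\big\}\le\frac{120\,\tau\log N}{Nu^2}\qquad\text{for all }u>0 .
\end{equation}
\end{theorem}

\begin{proof}
For each $s$, the products $\prod_{i=s+1}^t\Lambda_i^p$ form a nonnegative supermartingale in $t$. The maximal inequality and a union bound give $\mathrm P\{G>(2/p)\log N\}\le1/N$. Assumption~\ref{a3} gives
\[
\mathrm E\|\varphi_1(x_0)-x_0\|\le\mathrm E\|X_1-X_1^*\|+\mathrm E\|X_1^*-x_0\|\le2K,
\]
so $\mathrm P\{D>2N^3\}\le1/N$. Outside these two events, Theorem~\ref{thm:main} with $\varepsilon=N^{-2}$ takes time at most $(C/2)(1+N/R)\log^cN$ for suitable $C$ and $c$. This is at most $L$.

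Let $k=\lceil4\tau\log N\rceil$ and fix $y\in\R$. For $t\ge k$, Markov's inequality gives $\mathrm P\{\|X_t-X_t^*\|>N^{-2}\}\le1/N$. Also $\mathrm P\{|Y(X_t^*)-y|\le2N^{-2}\}\le4/N$. Thus, for $t\ge k$, each of $\mathbb I(Y(\hat X_t)\le y)$ and $\mathbb I(Y(X_t)\le y)$ differs from $\mathbb I(Y(X_t^*)\le y)$ with probability at most $5/N$. Since $X_t$ is independent of $X_0^*$, the stationary indicators have covariance at most $5/N$ at every lag $t\ge k$.

Let $\hat F$ and $F^*$ be the empirical distribution functions of $Y(\hat X_t)$ and $Y(X_t^*)$, $1\le t\le N$. The preceding bounds give
\[
\mathrm E\big(\hat F(y)-F^*(y)\big)^2\le\frac{k+5}N,\qquad \mathrm{Var}\,F^*(y)\le\frac{k/2+5}N .
\]
Hence $\mathrm E(\hat F(y)-F(y))^2\le(3k+20)/N\le60\tau\log N/N$.

If $F(\hat\xi_\alpha)>\alpha+u$, then $\hat F(y)<\alpha$ at a fixed point $y$ with $F(y)=\alpha+u$. If $F(\hat\xi_\alpha)<\alpha-u$, then $\hat F(y)\ge\alpha$ at a fixed point with $F(y)=\alpha-u$. Two applications of Chebyshev's inequality give \eqref{eq:stat}.
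\end{proof}

Up to logarithms, \eqref{eq:stat} gives the order $1/(RL)$ that the pooled estimator has for stationary runs. Here it is obtained from a fixed initial state, and the warm-up is charged to the total budget $RL$ instead of the deadline $L$. The last theorem shows that a restriction on the dimension is necessary. Its proof is a standard adversary argument.

\begin{theorem}\label{thm:lower}
Let $d\ge2$ be even. Suppose that a deterministic algorithm computes $X_N$ with max-norm error less than $1/2$ for every recursion in $\cT_d$ with $D\le N$, using fewer than $\binom d{d/2}$ calls in total. Then it needs at least $N$ rounds in the worst case.
\end{theorem}

\begin{proof}
Let $m(u)$ be the $(d/2+1)$-th largest coordinate of $u$. For sets $S_0,\dots,S_N\subset\{1,\dots,d\}$ of size $d/2$, define
\[
\varphi_t(u)^j=m(u)\vee\min_{i\in S_{t-1}}u^i\quad(j\in S_t),\qquad \varphi_t(u)^j=m(u)\quad(j\notin S_t).
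\]
These maps lie in $\cT_d$. If $x_0$ is the indicator of $S_0$, then $X_t$ is the indicator of $S_t$, and $D\le N$.

Say that $u$ exposes $S$ if $\min_{i\in S}u^i>m(u)$. A point exposes at most one set of size $d/2$. On receiving the calls of round $k$, we can therefore choose a set $S_k$ that no argument so far has exposed. Answer the calls with $t\le k$ by the formula, and the others by the constant vector $m(u)$. The later choices of sets make these answers correct. After $N-1$ rounds no answer depends on $S_N$, and two choices of $S_N$ give values of $X_N$ at distance $1$.
\end{proof}

\section{Examples}\label{sec:ex}

We illustrate the results analytically and report no numerical experiments.

\medskip\noindent{\bf Example 1: AR(1).}
Let $\varphi_t(u)=(1-1/\tau)u+\vartheta+Z_t$, with standard normal $Z_t$, $|\vartheta|\le1$, $x_0=0$ and $Y(u)=u$. The stationary law is normal, with mean $\tau\vartheta$ and variance in $[\tau/2,\tau]$. The assumptions hold with $K=2\tau$.

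Take $\vartheta=1$ and $L\le\tau/2$. Every output of an ordinary replication then has mean at most $\tau/2$ and variance at most $\tau$. The expected fraction of outputs above $3\tau/4$ is at most $e^{-\tau/32}$, and $F(3\tau/4)\le e^{-\tau/32}$. As $\tau\to\infty$, the value of $F$ at the pooled estimator therefore tends to $0$ in probability, whatever $R$ is. By contrast, Theorem~\ref{thm:stat} gives $F(\hat\xi_\alpha)\to\alpha$ in probability with $R=\lceil\tau\rceil$ and $L$ a suitable power of $\log\tau$.

The example also shows that the rate in \eqref{eq:stat} is optimal up to logarithms for methods that see the model only through calls. Such a method observes at most $RL$ of the numbers $\vartheta+Z_t$. It cannot distinguish $\vartheta=0$ from $\vartheta=(RL)^{-1/2}$ with both error probabilities below $0.3$. The two stationary laws are at least $\sqrt{\tau/(RL)}$ standard deviations apart.

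\medskip\noindent{\bf Example 2: event times and workloads.}
The workload vector of a first-come-first-served queue with $d$ servers follows the Kiefer--Wolfowitz recursion \cite{kw}. One adds the service time to the smallest coordinate, subtracts the interarrival time, takes positive parts and sorts. This map lies in $\cM_d$, so Theorem~\ref{thm:main} applies at every traffic intensity.

The same holds for every recursion built from maxima, minima, order statistics, averages and added delays. This includes systems that combine blocking, fork--join and $k$-out-of-$n$ synchronization with a fixed number of event times. Already the join $u\mapsto(\max u,\dots,\max u)$, for $d\ge2$, is not nonexpansive in any Euclidean norm. Its linear pieces are different projections onto one line, and they cannot all be orthogonal.

\medskip\noindent{\bf Example 3: Jackson networks.}
Consider a uniformized open or closed Jackson network with $d$ stations, whose service rates are nondecreasing in the local queue length. An event either adds a customer or, provided that $u^i$ is at least a random positive threshold, moves or removes one from station $i$. Each event map is monotone and $\ell_1$ nonexpansive on $\mathbb Z^d$. The usual extension by randomized rounding,
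\[
u\mapsto\int_0^1\varphi_t(\lfloor u+c\rfloor)\,dc,
\]
lies in $\cS_d$ and costs at most $d+1$ evaluations. Theorem~\ref{thm:main} with $\varepsilon=1/3$, followed by rounding, gives the first $N$ states exactly. It takes polylogarithmic time and $N\operatorname{polylog}N$ work.

\section{Discussion}

For max-norm nonexpansive and monotone $\ell_1$ nonexpansive recursions of fixed dimension, one long replication can be divided among the processors at a polylogarithmic overhead. Under Assumptions~\ref{a1}--\ref{a4}, this answers the question of one replication versus many, up to logarithms. The single run pays for warm-up once and attains the best possible worst-case order of error.

The result concerns complexity, and its constants and exponents are too large for direct use. The method also needs communication between processors and the ability to repeat a step from a chosen state. We have not treated other norms, or $\ell_1$ nonexpansive maps that are not monotone. In the maximum norm, there remains a gap between the overhead $(\log N)^{O(d^2)}$ of Theorem~\ref{thm:main} and the exponential lower bound of Theorem~\ref{thm:lower}.

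\appendix
\section{The Refinement Lemmas}

We use the notation of the refinement procedure and put $\theta=\rho/(200dN)$. Auxiliary recursions are solved to accuracy $\theta$, and a tilde marks a computed solution. Their initial states, and the values of their maps at those states, are $O(N)$. Hence $D=O(N^2)$ for each of them. Whenever a test that a procedure needs fails, it returns $\beta=\infty$.

Put $\Delta_t(a)=\|x_0-a_0\|-\|x_t-a_t\|$, and define $\Delta_t(b)$ likewise. Since $\|a_t-b_t\|\ge\|a_n-b_n\|$, we have
\begin{equation}\label{eq:slack}
\Delta_t(a)+\Delta_t(b)+\big(\|a_t-x_t\|+\|x_t-b_t\|-\|a_t-b_t\|\big)\le s ,
\end{equation}
and all three terms on the left are nonnegative.

We shall often overwrite one prescribed coordinate by a constant after each step. This turns a recursion in $\cM_d$ or $\cS_d$ into a recursion in $\cM_{d-1}$ or $\cS_{d-1}$ for the remaining coordinates. Its first step is made by a direct call.

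\begin{lemma}\label{lem:one}
Let the maps lie in $\cM_d$. Suppose that, for every $t\ge1$, we know an index $j_t$ and an interval of length at most $\omega$ that contains $x_t^{j_t}$. Then one recursion in $\cM_{d-1}$ gives every $x_t$ to within $\omega/2+\theta$ in the maximum norm.
\end{lemma}

\begin{proof}
Start from $x_0$. After step $t$, overwrite coordinate $j_t$ by the midpoint of its interval. Both the step and the overwriting preserve the bound $\omega/2$ on the error.
\end{proof}

\begin{lemma}\label{lem:T}
The class $\cT_d$ has a refinement procedure whose auxiliary recursions lie in $\cM_{d-1}$.
\end{lemma}

\begin{proof}
Regard $a,x,b$ as trajectories in $\R^d$. The rough paths determine the differences between coordinates to within $\rho$. Test whether $\osc(\hat x_t-\hat a_t)\ge2\rho$ and $\osc(\hat b_t-\hat x_t)\ge2\rho$ for all $t$. By \eqref{eq:slack}, this holds under the hypotheses of (R2).

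At time $t$, let $k$ and $i$ be coordinates where $\hat x_t-\hat a_t$ is largest and smallest. The number $c_t=\hat x_t^i-\hat x_t^k+\rho$ satisfies
\begin{equation}\label{eq:offset}
x_t^i-x_t^k\le c_t\le a_t^i-a_t^k .
\end{equation}
Start from $y_0=x_0$, and after step $t$ overwrite $y_t^i$ by $y_t^k+c_t$. The other coordinates follow a recursion in $\cM_{d-1}$. The steps preserve the inequalities
\[
x_t\le y_t\le a_t+\max(x_0-a_0),
\]
and by \eqref{eq:offset} so does the overwriting. The same construction, with $(x,b)$ in place of $(a,x)$, gives a path with $b_t\le y_t'\le x_t+\max(b_0-x_0)$. Thus
\[
\tilde y'_t-\max(b_0-x_0)-\theta\ \le\ x_t\ \le\ \tilde y_t+\theta .
\]
The shortest of these $d$ intervals has length at most
\[
\max(x_0-a_0)+\max(b_0-x_0)-\max(b_t-a_t)+4\theta .
\]
By \eqref{eq:ct}, the quantity $\max(a_0-x_0)+\max(x_0-b_0)-\max(a_t-b_t)$ is nonnegative. Adding it shows that the length is at most $s+4\theta$.

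Let $\omega$ be the maximum over $t$ of the shortest computed length. Apply Lemma~\ref{lem:one} and return $\beta=\omega+2\theta$. Since $\osc v\le2\|v\|_\infty$, (R1) holds. Also $\beta\le s+6\theta$, which gives (R2).
\end{proof}

In the next lemma, the natural auxiliary maps are not monotone. We repair their values as they are requested, using McShane's extension formulas \cite{mcshane}. The device is in the spirit of the Lipschitz filters of \cite{jr}.

\begin{lemma}\label{lem:M}
The class $\cM_d$ has a refinement procedure whose auxiliary recursions lie in $\cT_d$ and $\cM_{d-1}$.
\end{lemma}

\begin{proof}
Test whether $\|\hat x_t-\hat a_t\|\ge8\rho$ and $\|\hat x_t-\hat b_t\|\ge8\rho$ for all $t$. By \eqref{eq:slack}, this holds under the hypotheses of (R2).

Consider the pair $(a,x)$. Change the signs of coordinates, separately at each time, so that $\hat x_t\ge\hat a_t$. The maps stay in $\cM_d$. We shall compute vectors $U_t$ with
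\begin{equation}\label{eq:U}
x_t\le U_t\le a_t+\|x_0-a_0\|+2\theta .
\end{equation}

Fix $t$, and omit the subscript $t-1$. Put $m=(\hat x+\hat a)/2$ and $r=(\hat x-\hat a)/2\ge0$. Choose $k$ with $r^k=\|r\|\ge4\rho$. For $y\in\R^d$, let $c=y^k-m^k$, and let $\bar y$ be the vector $y-c$ clipped to the box $[m-2\rho,m+2\rho]$. We claim that
\begin{equation}\label{eq:clip}
\|\bar y-a\|\le\max(y-a)-c,\qquad \|x-\bar y\|\le\max(x-y)+c .
\end{equation}
The right side of the first inequality is at least $m^k-a^k\ge r^k-\rho\ge3\rho$. For every $j$, we have $a^j-\bar y^j\le3\rho-r^j\le3\rho$. Also $\bar y^j\le(y^j-c)\vee(m^j-2\rho)$, and $m^j-2\rho-a^j\le r^j-\rho\le r^k-\rho$. This proves the first inequality. The second follows by reversing all signs and exchanging $a$ and $x$.

By \eqref{eq:clip}, the vector $g=f_t(\bar y)+c$ satisfies
\begin{equation}\label{eq:sand}
x_t-\max(x_{t-1}-y)\ \le\ g\ \le\ a_t+\max(y-a_{t-1}).
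\end{equation}

Run the solver for $\cT_d$ from the initial state $x_0$. For each $t$, answer its calls one at a time as follows. Let $(y_i,g_i)$ be the earlier arguments and answers for this $t$, and define
\[
g^-(y)=\bigvee_i\big(g_i-\max(y_i-y)\big),\qquad g^+(y)=\bigwedge_i\big(g_i+\max(y-y_i)\big).
\]
Answer a call at $y$ with $f_t(\bar y)+c$ clipped to $[g^-(y),g^+(y)]$. The first answer is not clipped. The point $\bar y$ depends only on $y$, so the calls to $f_t$ within a round can still be made in parallel.

By induction, the answers satisfy \eqref{eq:sand} and
\begin{equation}\label{eq:cons}
g_i\le g_{i'}+\max(y_i-y_{i'})\qquad\text{for all }i,i' .
\end{equation}
Indeed, \eqref{eq:cons} and the subadditivity of $\max$ give $g^-\le g^+$, and any new answer between these bounds preserves \eqref{eq:cons}. Subadditivity also shows that $g^-(y)$ obeys the upper bound in \eqref{eq:sand} and that $g^+(y)$ obeys the lower bound. Clipping therefore preserves \eqref{eq:sand}.

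At every moment, $g^-$ and $g^+$ lie in $\cT_d$, and by \eqref{eq:cons} both agree with all answers given so far. The solver is deterministic, so it behaves as it would on either family of maps. It therefore stops within its bounds, and its output $\tilde y$ is within $\theta$ of the trajectories of both final families. By \eqref{eq:sand}, the trajectory of the maps $g^-$ is at most $a_t+\max(x_0-a_0)$, and that of the maps $g^+$ is at least $x_t$. Hence $U_t=\tilde y_t+\theta$ satisfies \eqref{eq:U}.

Now undo the sign changes. If $\hat x_t^j\ge\hat a_t^j$, we have an upper bound for $x_t^j$ that is at most $a_t^j+\|x_0-a_0\|+2\theta$. Otherwise we have a lower bound that is at least $a_t^j-\|x_0-a_0\|-2\theta$. Repeat the construction for the pair $(b,x)$. At each time, choose the coordinate with the shortest resulting interval, and let $\omega\le\infty$ be the largest of these lengths. Apply Lemma~\ref{lem:one} and return $\beta=\omega/2+\theta$. Then (R1) holds.

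Assume the hypotheses of (R2). Take $j$ with $|a_t^j-b_t^j|=\|a_t-b_t\|$, and suppose by symmetry that $a_t^j<b_t^j$. Then
\[
x_t^j-a_t^j\ge\|x_0-a_0\|-s>2\rho,\qquad b_t^j-x_t^j\ge\|x_0-b_0\|-s>2\rho .
\]
So $a$ supplies an upper bound for $x_t^j$, and $b$ supplies a lower bound. They differ by at most $s+4\theta$. Thus $\omega\le s+4\theta$, which gives (R2).
\end{proof}

\begin{lemma}\label{lem:S}
The class $\cC_d$ has a refinement procedure whose auxiliary recursions lie in $\cS_{d-1}$. The class $\cS_d$ has one whose auxiliary recursions lie in $\cS_{d-1}$ and $\cC_d$.
\end{lemma}

\begin{proof}
Say that $a$ is \emph{low} if, at every time $t$, some coordinate $i$ has $\hat x_t^i-\hat a_t^i\ge2\rho$. Define \emph{high} by reversing the signs, and use the same terms for $b$. These properties can be tested.

By \eqref{eq:ct}, the positive and the negative part of $x_t-a_t$ both have nonincreasing norm. Hence
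\begin{equation}\label{eq:pos}
0\le\|(x_0-a_0)^+\|-\|(x_t-a_t)^+\|\le\Delta_t(a)\le s .
\end{equation}
Assume for the moment the hypotheses of (R2). If $\|(x_0-a_0)^+\|\ge10d\rho$, then \eqref{eq:pos} gives, at every time, a coordinate with $x_t^i-a_t^i\ge4\rho$. So $a$ is low. It follows that each of $a$ and $b$ is low or high. In $\cC_d$ the two parts have equal norm, so both $a$ and $b$ are low.

\emph{A lower path.}
Suppose that $a$ is low. Start from $y_0=x_0$, and after step $t$ overwrite the coordinate $i$ above by $\hat x_t^i-\rho$. This value lies in $[a_t^i,x_t^i]$. Let $\underline a$ be the trajectory from $x_0\wedge a_0$. Monotonicity gives
\[
\underline a_t\le x_t\wedge a_t\qquad\text{and}\qquad\underline a_t\le y_t\le x_t .
\]
Since $\|x_t-\underline a_t\|\le\|(x_0-a_0)^+\|$, \eqref{eq:pos} gives $\|x_t\wedge a_t-\underline a_t\|\le\Delta_t(a)$.

If $b$ is also low, define $y'$ and $\underline b$ in the same way. Then
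\[
0\le x_t-y_t\vee y_t'\le\big((x_t-a_t)^+\wedge(x_t-b_t)^+\big)+(x_t\wedge a_t-\underline a_t)+(x_t\wedge b_t-\underline b_t).
\]
The first term on the right has norm at most half the bracket in \eqref{eq:slack}. Therefore
\begin{equation}\label{eq:join}
\|x_t-y_t\vee y_t'\|\le s .
\end{equation}

\emph{The class $\cC_d$.}
Test whether $a$ and $b$ are low, and put $V_t=\tilde y_t\vee\tilde y'_t-\theta$. Then $V_t\le x_t$ and $\Sigma x_t=0$, so $\|x_t-V_t\|=-\Sigma V_t$. Let $e_1$ be the first unit vector. Return
\[
z_t=V_t-(\Sigma V_t)e_1\in E\qquad\text{and}\qquad\beta=2\max_t|\Sigma V_t| .
\]
Then (R1) holds. By \eqref{eq:join}, $\beta\le2s+2(d+2)\theta$, which gives (R2).

\emph{The class $\cS_d$.}
Let $\ell_t(u)=\Sigma u-\Sigma f_t(u)$ be the mass lost in step $t$. This function is monotone and $2$-Lipschitz. Suppose that $a$ is low, and compute $\lambda_t=\ell_t(\tilde y_{t-1})-2\theta$ in one round. Then
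\[
\ell_t(\underline a_{t-1})-4\theta\le\lambda_t\le\ell_t(x_{t-1}).
\]
Consider the recursion
\[
u_0=x_0,\qquad u_t=f_t(u_{t-1})+\big(\ell_t(u_{t-1})-\lambda_t\big)e_1 .
\]
Its maps are monotone, and the $t$-th map lowers the sum of the coordinates by exactly $\lambda_t$. After subtracting $(\Sigma x_0-\lambda_1-\dots-\lambda_t)e_1$ at time $t$, it is a recursion in $\cC_d$ with an initial state of sum zero. Induction gives $u_t\ge x_t$. Consequently
\begin{equation}\label{eq:upper}
\|u_t-x_t\|=\sum_{i=1}^t\big(\ell_i(x_{i-1})-\lambda_i\big)
\le\|x_0-\underline a_0\|-\|x_t-\underline a_t\|+4N\theta\le s+4N\theta .
\end{equation}
The last step uses $\|x_t-\underline a_t\|\ge\|(x_t-a_t)^+\|$ and \eqref{eq:pos}.

A low path thus supplies the bounds $\tilde y_t-\theta\le x_t\le\tilde u_t+\theta$, and the upper one is accurate by \eqref{eq:upper}. Applying the construction to the maps $u\mapsto-f_t(-u)$, a high path supplies two bounds of which the lower one is accurate. Let $U_t$ be the minimum of all upper bounds supplied by $a$ and $b$, and let $V_t$ be the maximum of all lower bounds. Return $z=V$ and $\beta=\max_t\|U_t-V_t\|$, with $\beta=\infty$ if there are no bounds. Then (R1) holds.

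Assume the hypotheses of (R2). If one of $a$ and $b$ is low and the other is high, use \eqref{eq:upper} on both sides. If both are low, use \eqref{eq:upper} for $U$ and \eqref{eq:join} for $V$. The case in which both are high is symmetric. In every case
\[
\beta\le2s+8N\theta+3(d+1)\theta\le2s+\rho/8. \qedhere
\]
\end{proof}

\end{document}
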